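# Uniform exponential convergence of sample average subdifferentials in nonconvex two-stage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Xu (2012) [16] obtained uniform exponential convergence of sample averages from a condition called almost H-calmness. They verified it for the Clarke derivative of the positive part of a smooth function. We determine how much smoothness makes it automatic for the Clarke derivative of a nonconvex recourse function. The second stage has $d$ variables and $m$ constraints, satisfies a basic constraint qualification, and has bounded multipliers. Its linear costs and right-hand sides have a bounded joint density with bounded support. If the data have $\alpha$-Hölder gradients with $\alpha>(d-1)/(d+1)$, the sample average subdifferentials converge to the true gradient, uniformly on compact sets and at exponential rate. For every positive $\alpha<(d-1)/(d+1)$ there is a program in which every feasible point is a limit of sample local minimizers, although the true derivative never vanishes. For Lipschitz gradients and $n$ first-stage variables, a sample of order $n(d+m)/\epsilon^2$, up to a logarithm, gives uniform accuracy $\epsilon$. For $m=1$ and $n,d\ge2$ this order is optimal up to the logarithm.

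*Keywords:* Sample average approximation; Almost H-calm; Recourse function; Stationary point; Sard's theorem

## 1. Introduction

A numerical method applied to the sample average approximation (SAA) of a nonconvex two-stage stochastic program usually returns a stationary point. One would like to know whether this point is nearly stationary for the true problem, and how large the sample must be. For optimal values, the uniform exponential convergence theorem of Shapiro and Xu [13] answers both questions. Stationary points are harder. Second-stage solutions and multipliers can jump, and the recourse function need not be Clarke regular. The general results of Shapiro and Xu [12] and Ralph and Xu [8] therefore give convergence to relaxed conditions, in which the subdifferential or a larger set stands inside the expectation. Tian and Royset [18] showed that the uniform law for subdifferentials can indeed fail, and that limits of sample local minimizers need not be stationary.

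Sun and Xu [16] proposed a remedy, almost H-calmness, which permits jumps for a set of realizations of small probability. They verified it for $\max(f(x,\xi),0)$ under a nondegeneracy condition. Two questions remain. When does the condition hold for a recourse function? And how small is the neighborhood on which it holds? The sample size depends on the second answer.

Other positive results assume more structure. This may be weak convexity of the integrand [2,10], a convex–concave recourse structure [5], or monotonicity or regularity of the second stage [1]. The most general uniform law known to us is that of Tian and Royset [19]. It needs no density. It assumes either separability in the Lipschitz norm, which already fails for $|x-\xi|$ with $\xi$ uniform, or a model-theoretic definability condition. Its rate has unspecified constants.

This paper answers both questions when the second-stage linear costs and right-hand sides are continuously distributed, under conditions (A1)–(A3) below. We assume no convexity or definability of the smooth data, no linear independence of constraint gradients, and no second order condition. Let the data have $\alpha$-Hölder gradients.

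- If $\alpha>(d-1)/(d+1)$, almost H-calmness holds and gives uniform exponential convergence with an explicit sample size (Theorem 3.1). Lipschitz gradients thus suffice in every dimension.
- If $\alpha<(d-1)/(d+1)$, convergence of stationary points can fail completely, even for a uniform distribution on a cube (Theorem 4.1).
- For $\alpha=1$, the expected uniform error can be of order $\min\{1,\sqrt{nd/N}\}$, where $N$ is the sample size (Theorem 4.2). The second-stage dimension, which is absent from the estimates for optimal values, is therefore unavoidable for subdifferentials.

We do not decide the case $\alpha=(d-1)/(d+1)$. Section 5 also treats a basic model with deterministic costs, where the required smoothness is $C^d$.

The main tool is a quantitative Sard-type lemma for multipliers. Spingarn and Rockafellar [14] proved generic nondegeneracy under the same perturbations for a $C^2$ objective and $C^d$ constraints; see [4,3] for convex and semialgebraic counterparts. Those results are qualitative. Our lemma combines Minty's parametrization of monotone sets [7] with a count of near-critical values in the spirit of Yomdin [21].

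## 2. Existing results

Let $U\subset\mathbb R^n$ be open and convex and let $\mathcal X\subset U$ be compact. Let $Y\subset\mathbb R^d$ be compact and convex, and let $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. The random element $\xi=(p,b,\eta)$ takes values in a Borel set $\Xi$. Here $p\in\mathbb R^d$, $b\in\mathbb R^m$, and $\eta$ lies in a Polish space. The recourse function is
$$
v(x,\xi):=\min_{y\in Y}\big\{c(x,y,\eta)-\langle p,y\rangle+h\big(g(x,y,\eta)+b\big)\big\},\tag{2.1}
$$
where $c$ and $g$ are Borel. An indicator function $h$ gives hard constraints, and $h(u)=\sum_j\max(u_j,0)$ gives penalized ones. A first-stage cost can be included in $c$. For an iid sample $\xi^1,\dots,\xi^N$, let
$$
\psi(x):=\mathbb E[v(x,\xi)],\qquad \psi_N(x):=\frac1N\sum_{i=1}^Nv(x,\xi^i).
$$
We assume that $\psi$ is finite.

Call $(y,\lambda)$ an *optimal pair* at $(x,\xi)$ if $y$ solves (2.1) and
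$$
\lambda\in\partial h(g+b),\qquad p-\nabla_yc-\nabla_yg^T\lambda\in\mathcal N_Y(y).\tag{2.2}
$$
Here $\mathcal N$ denotes the normal cone, and the data are evaluated at $(x,y,\eta)$. Put $D:=d+m$. We use the following conditions, with $L\ge2$ and $0<\alpha\le1$.

**(A1)** The functions $c$ and $g$ are continuously differentiable in $(x,y)$. On $U\times Y$, their derivatives are bounded by $L$ and are $\alpha$-Hölder with constant $L$.

**(A2)** For all $x\in U$ and $\xi\in\Xi$, problem (2.1) is feasible. At each solution, the only $\lambda\in\mathcal N_{\operatorname{dom}h}(g+b)$ with $-\nabla_yg^T\lambda\in\mathcal N_Y(y)$ is $0$. All optimal pairs satisfy $\|\lambda\|\le L$.

**(A3)** The vectors $p$ and $b$ and the points of $\mathcal X$ and $Y$ have norm at most $L$. Given $\eta$, the vector $(p,b)$ has a density bounded by $L^D$.

The qualification in (A2) is the usual one of Mangasarian–Fromovitz type. All of (A2) holds automatically if $h$ is finite and $L$-Lipschitz. Define
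$$
A(x,\xi):=\operatorname{conv}\{\nabla_xc+\nabla_xg^T\lambda:\ (y,\lambda)\text{ is an optimal pair at }(x,\xi)\}
$$
and $A_N(x):=\frac1N\sum_iA(x,\xi^i)$. Let $G\in[1,2L^2]$ bound the norms of the elements of all sets $A(x,\xi)$. We write $\partial$ for the Clarke subdifferential and $\mathbb H$ for the Pompeiu–Hausdorff distance.

**Lemma 2.1.** (See [9, Theorems 9.13, 10.6 and 10.13].) *Under* (A1) *and* (A2), *the function $v(\cdot,\xi)$ is $G$-Lipschitz on $U$ and $\partial_xv(x,\xi)\subset A(x,\xi)$. Consequently $\partial\psi_N(x)\subset A_N(x)$.*

**Definition 2.1.** (See [16, Definition 3.1].) A function $\phi(x,\xi)$ is *almost H-calm* at $x_0$, with modulus $\kappa(\xi)$ and order $a>0$, if the following holds. For every $\epsilon>0$ there are $\delta>0$ and an open set $\Theta\subset\Xi$ of probability at most $\epsilon$ such that
$$
|\phi(x,\xi)-\phi(x_0,\xi)|\le\kappa(\xi)\|x-x_0\|^a
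$$
whenever $\|x-x_0\|\le\delta$ and $\xi\notin\Theta$.

By [16, Theorem 3.1], this property gives uniform exponential convergence under boundedness, continuity and moment conditions. We will repeat the net argument of [13,16] in order to track the constants.

The counterexamples use Whitney's extension theorem and the regularized distance.

**Lemma 2.2.** (See [15, Chapter VI, Theorems 2 and 4].) *Let $Z\subset\mathbb R^d$ be compact, let $\beta>1$ be a noninteger, and put $k=\lfloor\beta\rfloor$. Suppose that polynomials $P_z$, $z\in Z$, of degree at most $k$ satisfy*
$$
|\partial^j(P_z-P_{z'})(z')|\le C\|z-z'\|^{\beta-|j|},\qquad |j|\le k.
$$
*Then some function of class $C^{k,\beta-k}$ has Taylor polynomial $P_z$ at every $z\in Z$. Moreover, there is a function $\varrho$, locally of the same class, that lies between two positive multiples of $\operatorname{dist}(\cdot,Z)^\beta$.*

For $\varrho$ one takes the $\beta$th power of the regularized distance.

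## 3. Almost calmness of recourse functions and exponential convergence

In this section $C$ denotes an absolute constant that may change from line to line. Put
$$
\gamma:=2-(d+1)(1-\alpha).
$$
Then $\gamma>0$ exactly when $\alpha>(d-1)/(d+1)$. Given two points with subscripts 1 and 2, we write $\Delta y=y_1-y_2$, and similarly for other variables.

We begin by bounding the volume of the parameters for which nearby solutions have distant multipliers.

**Lemma 3.1.** *Let $d\ge0$, $m\ge1$, $R\ge2$ and $r,\epsilon\in(0,1]$. Let $\Gamma$ be a set of tuples $(y,p,b,\lambda)\in\mathbb R^d\times\mathbb R^d\times\mathbb R^m\times\mathbb R^m$ whose four components have norm at most $R$. Assume that any two tuples satisfy*
$$
\langle\Delta p,\Delta y\rangle+\langle\Delta b,\Delta\lambda\rangle\ge-R\big(\|\Delta y\|^{1+\alpha}+r^{1+\alpha}\big).\tag{3.1}
$$
*Let $E$ be the set of $(p,b)$ for which $\Gamma$ contains tuples $(y^\pm,p,b,\lambda^\pm)$ with $\|y^+-y^-\|\le r$ and $\|\lambda^+-\lambda^-\|\ge\epsilon$. Then the outer Lebesgue measure of $E$ is at most $(RD)^{CD}r^\gamma/\epsilon^2$.*

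**Proof.** Put $\epsilon'=\epsilon/(4\sqrt m)$ and $\kappa=4Rr^{\alpha-1}$. For each $(p,b)\in E$ fix two tuples as in the statement. After exchanging them if necessary, there is an index $j$ with $\lambda_j^+-\lambda_j^-\ge4\epsilon'$. Choose $t\in\epsilon'\mathbb Z$ in the interval $[\lambda_j^-+\epsilon',\lambda_j^+-\epsilon']$. Let $\lambda$ be the point of the segment $[\lambda^-,\lambda^+]$ with $j$th coordinate $t$, and set
$$
y=y^+,\qquad u=\frac{\lambda^+-\lambda^-}{\lambda^+_j-\lambda^-_j}.
$$
The $j$th coordinate of $u$ is $1$, and both points $\lambda\pm\epsilon'u$ lie on the segment.

Let a hat denote deletion of the $j$th coordinate, and define vectors in $\mathbb R^{D-1}$ by
$$
z=(y,\hat b),\qquad q=(p,\hat\lambda),\qquad \zeta=z+q/\kappa .
$$
Then $\|\zeta\|\le3R$. Tile $\mathbb R^{D-1}$ by cubes of diameter $r$. Divide $E$ into classes according to $j$, $t$ and the cube containing $\zeta$. The number of classes is at most
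$$
(RD)^{CD}\epsilon^{-1}r^{-(D-1)}.\tag{3.2}
$$

Take two points of one class, and apply (3.1) to each of the four pairs of their tuples. In every pair, the difference of the $y$-components is within $2r$ of $\Delta y$. Also
$$
(\|\Delta y\|+2r)^{1+\alpha}\le r^{\alpha-1}(\|\Delta y\|+2r)^2\le2r^{\alpha-1}\|\Delta y\|^2+8r^{1+\alpha}.
$$
Hence, for all choices of signs,
$$
-\langle\Delta b,\lambda_1^\pm-\lambda_2^\pm\rangle\le\langle\Delta p,\Delta y\rangle+2r\|\Delta p\|+\tfrac\kappa2\|\Delta y\|^2+\tfrac94\kappa r^2 .
$$
The right side does not depend on the signs. By taking convex combinations, we may replace $\lambda_1^\pm$ by $\lambda_1\pm\epsilon'u_1$ and $\lambda_2^\pm$ by $\lambda_2$. Since $\lambda_1$ and $\lambda_2$ have the same $j$th coordinate, we obtain
$$
\epsilon'|\langle u_1,\Delta b\rangle|\le\langle\Delta q,\Delta z\rangle+2r\|\Delta q\|+\tfrac\kappa2\|\Delta z\|^2+\tfrac94\kappa r^2 .
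$$
Now $\Delta q=\kappa(\Delta\zeta-\Delta z)$ and $\|\Delta\zeta\|\le r$. Therefore
$$
\epsilon'|\langle u_1,\Delta b\rangle|\le\kappa\big(5r^2+3r\|\Delta z\|-\tfrac12\|\Delta z\|^2\big).
$$
The right side must be nonnegative, so $\|\Delta z\|\le8r$. It is also at most $10\kappa r^2$. With the first point fixed, the whole class therefore lies in the set
$$
\|p-p_1\|\le9\kappa r,\qquad\|\hat b-\hat b_1\|\le8r,\qquad|\langle u_1,b-b_1\rangle|\le10\kappa r^2/\epsilon'.
$$
Integrate first in the $j$th coordinate of $b$. The volume of this set is at most
$$
(18\kappa r)^d(16r)^{m-1}\cdot20\kappa r^2/\epsilon'.
$$
Multiplication by (3.2) gives $(RD)^{CD}\kappa^{d+1}r^2/\epsilon^2$, and $\kappa^{d+1}r^2=(4R)^{d+1}r^\gamma$. □

**Proposition 3.1.** *Assume* (A1)–(A3) *and $\gamma>0$. There is $K=(LD)^C$ such that, for all $x_0\in U$ and $\delta\in(0,1]$, the set*
$$
\Theta(x_0,\delta):=\Big\{\xi:\ \operatorname{diam}\bigcup_{x\in U,\ \|x-x_0\|\le\delta}A(x,\xi)>K\delta^{\gamma/16}\Big\}
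$$
*has probability at most $K^D\delta^{\gamma/8}$.*

This set, like the events below, is a projection of a Borel set. It is therefore measurable for the completed probability.

**Proof.** Put $r=\delta^{1/4}$ and $R=8L^2$, and fix $\eta$. Throughout the proof, $x$ ranges over the points of $U$ within distance $\delta$ of $x_0$. For $i=1,2$, let $(y_i,\lambda_i)$ be an optimal pair at $(x_i,p_i,b_i,\eta)$.

*Solutions.* Suppose that $b_1=b_2=b$, and suppress $b$ and $\eta$. Using $y_1$ and $y_2$ as trial points gives
$$
v(x_1,p_2)\le v(x_1,p_1)+\langle\Delta p,y_1\rangle,\qquad v(x_2,p_1)\le v(x_2,p_2)-\langle\Delta p,y_2\rangle .
$$
Adding these inequalities and using Lemma 2.1, we get $\langle\Delta p,\Delta y\rangle\ge-4G\delta\ge-R\delta$.

Apply Lemma 3.1 with $(0,d,1,\sqrt\delta,r)$ in place of $(d,m,\alpha,r,\epsilon)$, and with $(p,y)$ in the role of $(b,\lambda)$. The values of $p$ that admit two solutions at distance at least $r$, possibly for different $x$, have measure at most $(LD)^{CD}\delta/r^2$. Integration over $b$ gives an exceptional set of $(p,b)$ of measure at most $(LD)^{CD}r^2$.

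*Multipliers.* Now let $b_1$ and $b_2$ be arbitrary. Put $\ell_i=c+\langle\lambda_i,g\rangle$ and
$$
T_i=\ell_i(x_1,y_1)-\ell_i(x_2,y_2)-\langle\nabla_y\ell_i(x_i,y_i),\Delta y\rangle .
$$
By (A1) and (A2), $|T_i|\le2L^2(\|\Delta y\|^{1+\alpha}+\|\Delta x\|)$. The maps $\partial h$ and $\mathcal N_Y$ are monotone. Adding the two inequalities that result from (2.2) gives
$$
\langle\Delta p,\Delta y\rangle+\langle\Delta b,\Delta\lambda\rangle+T_1-T_2\ge0.\tag{3.3}
$$
Since $\|\Delta x\|\le2\delta\le2r^{1+\alpha}$, the set of all these tuples satisfies (3.1). Lemma 3.1 with $\epsilon=r^{\gamma/4}$ gives a second exceptional set, of measure at most $(LD)^{CD}r^{\gamma/2}$.

For $(p,b)$ outside both sets, any two optimal pairs satisfy $\|\Delta y\|\le r$ and $\|\Delta\lambda\|\le r^{\gamma/4}$. The corresponding vectors $\nabla_xc+\nabla_xg^T\lambda$ differ by at most
$$
2L^2(2\delta+r)^\alpha+Lr^{\gamma/4}\le7L^2r^{\gamma/4},
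$$
because $\gamma\le2\alpha$. Taking convex hulls preserves this bound. It remains to multiply the two measures by the density bound and integrate over $\eta$. □

We can now prove the main result.

**Theorem 3.1.** *Assume* (A1)–(A3) *with $\alpha>(d-1)/(d+1)$. Then:*

(i) *$\psi$ is continuously differentiable on $U$.*

(ii) *For every unit vector $u$, the Clarke derivative $v_x^o(x,\xi;u)$ is almost H-calm at every point of $U$, with constant modulus and order $\gamma/16$.*

(iii) *For all $\epsilon\in(0,1)$ and $N\ge1$,*
$$
\operatorname{Prob}\Big\{\sup_{x\in\mathcal X}\mathbb H\big(A_N(x),\{\nabla\psi(x)\}\big)>\epsilon\Big\}\le\Big(\frac{LD}{\epsilon}\Big)^{CnD/\gamma}\exp\Big(-\frac{N\epsilon^2}{32G^2}\Big),\tag{3.4}
$$
*where $C$ is an absolute constant. The same bound holds with $\partial\psi_N$ in place of $A_N$.*

**Proof.** Part (i). Fix $x_0$ and let $\delta\downarrow0$ in Proposition 3.1. Almost surely $A(x_0,\xi)$ is a singleton, and by Lemma 2.1 it equals $\{\nabla_xv(x_0,\xi)\}$. Dominated convergence gives $\nabla\psi(x_0)=\mathbb E[\nabla_xv(x_0,\xi)]$. For $\|x-x_0\|\le\delta$ it follows that
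$$
\|\nabla\psi(x)-\nabla\psi(x_0)\|\le K\delta^{\gamma/16}+2G\operatorname{Prob}\{\xi\in\Theta(x_0,\delta)\},\tag{3.5}
$$
and the right side tends to zero with $\delta$.

Part (ii). The probability of $\bigcup_{k\ge k_0}\Theta(x_0,2^{-k})$ tends to zero as $k_0\to\infty$. Outside this union, the inequality of Definition 2.1 holds for $\|x-x_0\|\le2^{-k_0}$, with modulus $2K$ and order $\gamma/16$. By outer regularity, the union lies in an open set of only slightly larger probability.

Part (iii). Choose $\delta=(\epsilon/(LD))^{CD/\gamma}$, with $C$ so large that
$$
K\delta^{\gamma/16}\le\epsilon/16,\qquad K^D\delta^{\gamma/8}\le\epsilon/(16G).
$$
Take a $\delta$-net $x_1,\dots,x_M$ in $\mathcal X$ with $M\le(3L/\delta)^n$, and set
$$
Z_l=\Big\|\frac1N\sum_{i=1}^N\nabla_xv(x_l,\xi^i)-\nabla\psi(x_l)\Big\|+\frac{2G}N\,\#\{i:\xi^i\in\Theta(x_l,\delta)\}.
$$
Suppose that $\|x-x_l\|\le\delta$. By the definition of $\Theta$ and by (3.5), every element of $A_N(x)$ is within $Z_l+\epsilon/4$ of $\nabla\psi(x)$.

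We may assume $N\ge64G^2/\epsilon^2$, since otherwise the right side of (3.4) exceeds $1$. Then $\mathbb E[Z_l]\le G/\sqrt N+\epsilon/8\le\epsilon/4$. Changing one sample point changes $Z_l$ by at most $4G/N$. The bounded differences inequality [6] gives
$$
\operatorname{Prob}\{Z_l>3\epsilon/4\}\le\exp\big(-N\epsilon^2/(32G^2)\big).
$$
Summing over $l$ proves (3.4). The last assertion follows from $\emptyset\ne\partial\psi_N(x)\subset A_N(x)$. □

**Remark 3.1.** Let $\beta\in(0,1)$. The uniform error is at most $\epsilon$ with probability at least $1-\beta$ when
$$
N\ge\frac{32G^2}{\epsilon^2}\Big[\frac{Cn(d+m)}\gamma\ln\frac{L(d+m)}\epsilon+\ln\frac1\beta\Big].\tag{3.6}
$$
For Lipschitz gradients, $\gamma=2$.

**Remark 3.2.** Inequality (3.3) uses only (2.2). Fix $x$ and $\eta$, apply Lemma 3.1 to bounded sets of solutions of (2.2), and let $r\downarrow0$. Under (A1) alone, with $\gamma>0$, it follows that for almost every $(p,b)$ each point $y$ satisfying (2.2) has exactly one multiplier.

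## 4. Sharpness

### 4.1. The smoothness threshold

The next construction goes back to Whitney's function that is not constant on a critical set [20]. The additional difficulty is that the critical set must contain a global minimizer for most cost vectors.

**Theorem 4.1.** *Let $d\ge2$ and $0<\alpha<(d-1)/(d+1)$. There is a program satisfying* (A1)–(A3), *with $n=m=1$, $h=|\cdot|$, $\mathcal X=[0,1/100]$ and $\xi=(p,b)$ uniform on $[0,1]^{d+1}$, such that:*

(i) *$\psi$ is continuously differentiable and $\psi'\ge1/3$ on $\mathcal X$;*

(ii) *with probability one, $\sup_{x\in\mathcal X}\operatorname{dist}(x,M_N)\to0$, where $M_N$ is the set of local minimizers of $\psi_N$ in the interior of $\mathcal X$.*

**Proof.** Constants in this proof may depend on $d$ and $\alpha$. Put $\theta=1/100$.

*Step 1: scales.* By the assumption on $\alpha$, there is a positive integer $s$ such that $\sigma=(d+1)s+3$ satisfies
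$$
\alpha\sigma<(d-1)s,\qquad(1+\alpha)\sigma<2ds.
$$
Let $q_j=200d\cdot2^j$, $Q_0=1$ and $Q_j=q_1\cdots q_j$. Set
$$
\rho_j=Q_j^{-(d-1)s},\qquad\tau_j=Q_j^{-2ds},\qquad e_j=Q_j^{-\sigma},\qquad a_j=q_j^{2s+2}e_j .
$$
Then
$$
a_{j+1}\rho_j/\rho_{j+1}=e_j/q_{j+1},\qquad e_{j+1}q_{j+1}^{2s}\le e_j/q_{j+1}.\tag{4.1}
$$
In particular, the sequences $a_j/\rho_j$ and $e_jq_j^{2s}$ at least halve at each step. Since $\ln Q_j/\ln Q_{j-1}\to1$, the choice of $s$ gives
$$
\rho_{j-1}\le Ce_j^\alpha,\qquad\tau_{j-1}\le Ce_j^{1+\alpha},\qquad\rho_{j-1}^{1+1/\alpha}\le Ce_j\rho_j.\tag{4.2}
$$

Let $\mathcal P$ consist of the $p\in[0,1]^d$ whose coordinates are at distance at least $\rho_j/q_j$ from $\rho_j\mathbb Z$ for all $j\ge1$. Let $\mathcal B$ consist of the $b\in[0,1]$ at distance at least $\tau_j/q_j$ from $\tau_j\mathbb Z$ for all $j\ge1$. Both sets are compact and have measure at least $1-\theta$.

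*Step 2: encoding the parameters in the solution.* Put $\nu_j(p)=\lfloor p/\rho_j\rfloor$, taken coordinatewise. The $j$th digit of $b$ is $\lfloor b/\tau_j\rfloor$ modulo $q_j^{2ds}$. Identify it with a vector $k_j(b)\in\{0,\dots,q_j^{2s}-1\}^d$. On $\mathcal P\times\mathcal B$ define the continuous functions
$$
y(p,b)=\sum_{j\ge1}\big(a_j\nu_j(p)+e_jk_j(b)\big),
$$
$$
V(p,b)=\sum_{j\ge1}\Big(a_j\sum_{i=1}^d\int_0^{p_i}\lfloor t/\rho_j\rfloor\,dt+e_j\langle k_j(b),p-\rho_j\nu_j(p)\rangle\Big).
$$
Writing $y=y(p,b)$ and $y'=y(p',b')$, we claim that
$$
V(p',b)-V(p,b)-\langle y,p'-p\rangle\ge C^{-1}\|p'-p\|^{1+1/\alpha},\tag{4.3}
$$
$$
|V(p,b)-V(p,b')|\le C|b-b'|,\tag{4.4}
$$
$$
\|p-p'\|\le C\|y-y'\|^\alpha,\qquad|b-b'|\le C\|y-y'\|^{1+\alpha}.\tag{4.5}
$$

For (4.3), consider the contribution of level $j$ and coordinate $i$ to the left side. Let $\omega=|\nu_j(p')_i-\nu_j(p)_i|$. Since $p_i'$ is at least $\rho_j/q_j$ from the grid, the terms with $a_j$ contribute at least $a_j\omega\rho_j/q_j$. The terms with $e_j$ contribute at least $-e_jq_j^{2s}\rho_j\omega$. The total is at least $e_j\rho_j\omega\ge0$. At the first level with $\nu_j(p)\ne\nu_j(p')$ we have $\|p-p'\|_\infty\le\rho_{j-1}$. Thus (4.2) gives (4.3).

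For (4.4), let $j$ be the first level with $k_j(b)\ne k_j(b')$. Then $|b-b'|\ge\tau_j/q_j$, whereas
$$
|V(p,b)-V(p,b')|\le2d\,e_jq_j^{2s}\rho_j=2d\,q_j^{2s}Q_j^{-3}\tau_j .
$$
The sequence $q_j^{2s+1}Q_j^{-3}$ is bounded, so (4.4) follows.

For (4.5), let $j$ be the first level at which the pairs $(\nu_j,k_j)$ differ. Then $\|p-p'\|_\infty\le\rho_{j-1}$ and $|b-b'|\le\tau_{j-1}$. Suppose that $\nu_j$ differs in coordinate $i$. No later $\nu_l$ differs in the opposite direction in that coordinate, so
$$
|y_i-y_i'|\ge a_j-2e_jq_j^{2s}\ge e_j/2.
$$
Otherwise $\nu_j(p)=\nu_j(p')$, and $k_j$ differs in some coordinate $i$. By (4.1),
$$
|y_i-y'_i|\ge e_j-\sum_{l>j}\big(a_l\rho_j/\rho_l+e_lq_l^{2s}\big)\ge e_j-4e_j/q_{j+1}\ge e_j/2 .
$$
In both cases (4.2) gives (4.5).

Multiply $V$ and $y(\cdot,\cdot)$ by the same small positive number, so that (4.4) holds with constant $\theta$. Inequalities (4.3) and (4.5) persist with other constants.

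*Step 3: the program.* For measurable $S\subset\mathbb R$, let $S^*$ be the set of points all of whose neighborhoods meet $S$ in positive measure. The set $S\setminus S^*$ is null. Choose an open set $O$ of measure at most $\theta$ that contains a dense subset of $\mathcal B^*$. Then $(O\cap\mathcal B)^*=\mathcal B^*$. Put
$$
w(t)=\int_0^t\big(\tfrac12-\mathbf 1_O\big),\qquad W(p,b)=w(b)-V(p,b).
$$
The function $W$ is $1$-Lipschitz in $b\in\mathcal B$.

By (4.5), the map $y(\cdot,\cdot)$ is injective. Let $Z$ be its compact image. At $y=y(p,b)$ prescribe
$$
g_0(y)=b,\quad\nabla g_0(y)=0,\qquad c_0(y)=\langle p,y\rangle+W(p,b),\quad\nabla c_0(y)=p .
$$
Applying (4.3) once at $(p',b')$ and once at $(p,b)$ gives
$$
-|b-b'|\le c_0(y')-c_0(y)-\langle p,y'-y\rangle\le\langle p'-p,y'-y\rangle+|b-b'| .
$$
Together with (4.5), this verifies the conditions of Lemma 2.2 for $\beta=1+\alpha$. Extend $c_0$ and $g_0$ accordingly. Let $Y$ be a cube containing $Z$, and put $c=c_0+M\varrho$, with $M$ to be chosen. Define
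$$
\Phi(p,t)=\min_{y\in Y}\{c(y)-\langle p,y\rangle+|t-g_0(y)|\}.
$$

We claim that $\Phi=W$ on $\mathcal P\times\mathcal B$ when $M$ is large. The point $y(p,b)$ attains the value $W(p,b)$. Given any $y\in Y$, let $y'=y(p',b')$ be a nearest point of $Z$, and put $r=\|y-y'\|$. Taylor's formula at $y'$ and (4.3) give
$$
\begin{aligned}
c_0(y)-\langle p,y\rangle+|b-g_0(y)|
&\ge\langle p'-p,y\rangle+W(p',b')+|b-b'|-Cr^{1+\alpha}\\
&\ge W(p,b)-r\|p-p'\|+C^{-1}\|p-p'\|^{1+1/\alpha}-Cr^{1+\alpha}.
\end{aligned}
$$
By Young's inequality, this is at least $W(p,b)-C'r^{1+\alpha}$. The term $M\varrho(y)$ covers the deficit, which proves the claim.

Take $g(x,y)=x-g_0(y)$. Then (A1)–(A3) hold and $v(x,\xi)=\Phi(p,x+b)$. The function $\Phi(p,\cdot)$ is $1$-Lipschitz. For $p\in\mathcal P$,
$$
|\partial_t\Phi(p,t)-w'(t)|\le\theta\quad\text{for almost every }t\in\mathcal B.\tag{4.6}
$$
The derivative $\psi'(x)=\mathbb E[\Phi(p,x+1)-\Phi(p,x)]$ is continuous. For $x\in\mathcal X$, the event $\{p\in\mathcal P,\ x+b\in\mathcal B\setminus O\}$ has probability at least $1-4\theta$. Hence
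$$
\psi'(x)\ge(1-4\theta)(\tfrac12-\theta)-4\theta>\tfrac13 .
$$
This proves (i).

*Step 4: the sample problem.* We use Steinhaus's convolution argument; compare Talagrand's work on translates of measurable functions [17]. Put $B=O\cap\mathcal B$, and let $S$ be measurable with $x_0\in S^*$. We claim that
$$
x_0\in\big(S\cap(B-b)\big)^*\quad\text{for almost every }b\in[0,1]\text{ with }x_0+b\in B^*.\tag{4.7}
$$
Let $S'=S\cap(x_0-1/k,x_0+1/k)$, and let $T$ be the set of $b\in[0,1]$ for which $S'\cap(B-b)$ is null. The continuous function $\mathbf 1_{S'}*\mathbf 1_T$ has integral zero over $B$, so it vanishes on $B^*$. It is positive at $x+b$ whenever $x$ and $b$ are density points of $S'$ and $T$. Thus $T\cap(B^*-x)$ is null for every density point $x$ of $S'$. Let $x\to x_0$ and use the continuity of translation in $L^1$. Then $T\cap(B^*-x_0)$ is null. Taking $k=1,2,\dots$ proves (4.7).

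Fix rationals $x_0<x_1$ in the interior of $\mathcal X$. Call an index $i$ good if $p^i\in\mathcal P$ and $x_0+b^i\in B^*$. This has probability at least $1-3\theta$. By (4.7), independence and induction, almost surely $x_0\in S_N^*$ for all $N$, where
$$
S_N=\bigcap_{i\le N,\ i\text{ good}}(B-b^i).
$$
For all large $N$, at least $90\%$ of the indices are good. Then (4.6) gives $\psi_N'<0$ almost everywhere on $S_N$. On the other hand, $\psi_N'(x_1)\to\psi'(x_1)>0$ almost surely.

So for all large $N$ there are points $x'<x_1$, arbitrarily close to $x_0$, with $\psi_N'(x')<0<\psi_N'(x_1)$. The minimum of $\psi_N$ over $[x',x_1]$ is attained in the interior of that interval. There are only countably many pairs $(x_0,x_1)$, so (ii) follows. □

In this example, at $x=0$, every $\lambda\in[-1,1]$ is a multiplier for the solution $y(p,b)$. The exponent in Remark 3.2 is therefore sharp as well.

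### 4.2. The sample size

**Theorem 4.2.** *There are absolute constants $c_1,C>0$ with the following property. For all $n,d\ge2$ and $N\ge1$ there is a program satisfying* (A1)–(A3), *with $m=\alpha=1$, $G=\sqrt2$, $L\le Cnd^2N$ and $(p,b)$ uniform on a box, for which*
$$
\mathbb E\Big[\sup_{x\in\mathcal X}\operatorname{dist}\big(\nabla\psi(x),\partial\psi_N(x)\big)\Big]\ge c_1\min\{1,\sqrt{nd/N}\}.
$$

For these programs, (3.4) bounds the same expectation above by a constant times $\sqrt{nd\ln(ndN)/N}$.

**Proof.** *Step 1: the program.* Let $\theta\in(0,1]$ be a parameter and put $r_i=(\theta2^{-i})^{1/2}$. Fix a smooth $2$-periodic function $\chi:\mathbb R\to[0,1]$ that equals $0$ within $1/4$ of the even integers and $1$ within $1/4$ of the odd ones. Put $\chi_i(y)=\chi(y_i/r_i)$.

Identify $Z=2^{-d}\{0,\dots,2^d-1\}$ with $\{0,1\}^d$ through binary digits. Let $\eta=(l,\sigma)$, where $l$ is uniform on $\{2,\dots,n\}$ and $\sigma_0,\dots,\sigma_{2^d-2}$ are independent symmetric signs. Define $w$ on $Z$ by $w(0)=0$ and
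$$
w((j+1)2^{-d})-w(j2^{-d})=\sigma_j2^{-d-1}.
$$
Its multilinear interpolant $\tilde w$ on $[0,1]^d$ satisfies $|\partial_i\tilde w|\le2^{-i-1}$ and $|\partial_i\partial_k\tilde w|\le2^{-\max(i,k)}$.

Take $Y=[-1,2]^d$, $\mathcal X=[0,1]^n$, $h=|\cdot|$ and
$$
c=\tfrac12\|y\|^2+4\sum_{i=1}^d2^{-i}\sin^2(\pi y_i/r_i)+\tilde w(\chi_1(y),\dots,\chi_d(y)),
$$
$$
g=x_1+x_l-\sum_{i=1}^d2^{-i}\chi_i(y).
$$
Let $p$ be uniform on $[0,1]^d$ and $b$ uniform on $[0,\frac12]$, with $p,b,l,\sigma$ independent. All first and second partial derivatives of $c$ and $g$ are $O(1/\theta)$. Thus (A1)–(A3) hold with $L=O(n+d/\theta)$ and $G=\sqrt2$.

*Step 2: the recourse function.* Write $\frac12\|y\|^2-\langle p,y\rangle=\frac12\|y-p\|^2-\frac12\|p\|^2$. Suppose that $y_i/r_i$ is farther than $1/4$ from $\mathbb Z$, and move $y_i$ to the point of $r_i\mathbb Z$ nearest to $p_i$. The sine term decreases by more than $2\cdot2^{-i}$. The other terms increase by at most $(\frac18+\frac12+1)2^{-i}$. Hence every solution has all $y_i/r_i$ within $1/4$ of $\mathbb Z$.

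Multiples of $r_i$ of both parities lie within $r_i$ of $p_i$. It follows that $v=-\frac12\|p\|^2+\Phi(x_1+x_l+b)$, where
$$
\Phi(t)=\min_{z\in Z}\{\mu(z)+w(z)+|t-z|\},\qquad\mu(z)=\sum_i\mu_i(z_i,p_i),\quad0\le\mu_i\le\theta2^{-i-1}.
$$

If $z$ and $z'$ first differ in digit $i$, then $|\mu(z)-\mu(z')|\le\theta2^{-i}$. Call $z$ bad if, for some $i$, such a $z'$ exists with $|z-z'|<2\theta2^{-i}$. Digit $i$ creates $2^{i-1}$ division points, each with at most $2\theta2^{d-i}$ bad points on either side. So at most $2d\theta2^d$ points are bad. At every other point, $\Phi(z)=\mu(z)+w(z)$, because $w$ is $\frac12$-Lipschitz.

Let $s_j$ be the mean slope of $\Phi$ on $[j2^{-d},(j+1)2^{-d}]$. Put $\epsilon_j=2$ if an endpoint is bad. Otherwise put $\epsilon_j=\theta2^{d-i}$, where $i$ is the first digit in which the endpoints differ. These numbers are deterministic, and
$$
|s_j-\sigma_j/2|\le\epsilon_j,\qquad\sum_j\epsilon_j\le9d\theta2^d.\tag{4.8}
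$$

*Step 3: the sample.* Put $J^i=\lfloor2^db^i\rfloor$. The signs $\sigma^i_{J^i+k}$, for $1\le i\le N$ and $0\le k<2^{d-1}$, are independent. They are also independent of all the $b^i$ and $l^i$. For each $l$, let $k_l$ be the least $k$ that maximizes
$$
\sum_{i:\,l^i=l}\sigma^i_{J^i+k},
$$
and let $S_l$ be the maximum. Set $\hat x=2^{-d}(0,k_2,\dots,k_n)$.

The fractional parts of the numbers $2^db^i$ are uniform and independent of the $J^i$, $p^i$ and $\eta^i$. Since $\Phi$ is piecewise affine, $\psi_N$ is almost surely affine near $\hat x$. Each $J^i$ is uniform on $2^{d-1}$ values and independent of $\hat x$ and $l^i$. Averaging over the fractional parts and using (4.8) gives
$$
\mathbb E\Big[\frac{\partial\psi_N}{\partial x_1}(\hat x)\Big]\ge\frac1{2N}\sum_{l=2}^n\mathbb E[S_l]-18d\theta .
$$
In the same way, $|\partial\psi/\partial x_1|\le18d\theta$ at every possible value of $\hat x$.

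By the standard lower bound for binomial tails, the maximum of $2^{d-1}$ independent sums of $\nu$ signs has expectation at least a constant times $\min\{\nu,\sqrt{\nu d}\}$. The number $\nu$ of indices with $l^i=l$ is binomial with mean $\bar\nu=N/(n-1)$. If $\bar\nu\ge1$, then $\nu\ge\bar\nu/2$ with probability at least $1/2$. If $\bar\nu<1$, then $\nu\ge1$ with probability at least $\bar\nu/2$. Consequently, for an absolute constant $c_2\in(0,1]$,
$$
\frac1{2N}\sum_{l=2}^n\mathbb E[S_l]\ge c_2\min\{1,\sqrt{nd/N}\}.
$$
Choose $\theta=c_2/(72dN)$ and $c_1=c_2/2$. □

The Clarke derivatives in this example are almost calm with modulus zero. The factor $d$ comes from the radius $\delta$ in Definition 2.1. That radius must therefore be included in sample size estimates such as the one in [16, Remark 3.1].

## 5. Application

Let $\mathcal X$ be convex, and consider the minimization of $\psi$ over $\mathcal X$. Define the true and sample residuals
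$$
\mathcal R(x)=\operatorname{dist}\big(0,\nabla\psi(x)+\mathcal N_{\mathcal X}(x)\big),\qquad\mathcal R_N(x)=\operatorname{dist}\big(0,A_N(x)+\mathcal N_{\mathcal X}(x)\big).
$$
Every Clarke stationary point of the sample problem is a zero of $\mathcal R_N$. So is every point that satisfies the first-stage optimality condition with some choice of second-stage optimal pairs.

**Theorem 5.1.** *Under the assumptions of Theorem* 3.1:

(i) *If $N$ satisfies* (3.6), *then $\sup_{\mathcal X}|\mathcal R_N-\mathcal R|\le\epsilon$ with probability at least $1-\beta$.*

(ii) *For each $\rho>0$, the probability that $\mathcal R_N$ has a zero at distance at least $\rho$ from the set of true stationary points decays exponentially in $N$.*

**Proof.** Part (i) follows from (3.4), since $|\mathcal R_N(x)-\mathcal R(x)|\le\mathbb H(A_N(x),\{\nabla\psi(x)\})$.

Part (ii). The function $\mathcal R$ is lower semicontinuous. It therefore has a positive lower bound on the compact set of points of $\mathcal X$ at distance at least $\rho$ from its zeros. Apply (3.4) with $\epsilon$ below this bound. □

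Random costs are the reason why so little smoothness suffices. To see this, consider a model in which only the right-hand side is random:
$$
v(x,b)=\Phi(Tx+b),\qquad\Phi(t)=\min_{y\in[0,1]^d}\{c(y)+\|g(y)+t\|_1\}.\tag{5.1}
$$
Here $T$ is a matrix, and $b$ has a density with bounded support.

**Proposition 5.1.** *Consider* (5.1).

(i) *If $c\in C^1$ and $g\in C^d$, then $\psi\in C^1$. For every $\epsilon>0$, the probability on the left of* (3.4) *decays exponentially in $N$.*

(ii) *If $d\ge2$, there are $c,g\in C^{d-1}$, with $n=m=T=1$ and $b$ uniform on $[0,1]$, for which both conclusions of Theorem* 4.1 *hold.*

**Proof.** Part (i). By the theorems of Rademacher and Sard [11], almost every $t$ has two properties. First, $\Phi$ is differentiable at $t$. Second, for every nonempty index set $J$, the vector $-t_J$ is a regular value of $g_J$ on the relative interior of each face of the cube.

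Fix such a $t$ and an optimal pair $(y,\lambda)$, and let $J=\{j:g_j(y)+t_j=0\}$. The implicit function theorem gives a $C^1$ map $y(t')$ into the smallest face containing $y$, with $y(t)=y$ and $g_J(y(t'))+t'_J=0$. For $t'$ near $t$,
$$
\Phi(t')\le c(y(t'))+\langle\lambda,g(y(t'))+t'\rangle,
$$
with equality at $t$. By (2.2), the right side has gradient $\lambda$ at $t$. Hence $\lambda=\nabla\Phi(t)$.

For each $x_0$, the set $A(x_0,b)$ is therefore almost surely a singleton. The optimal pairs form a bounded map with closed graph. So the diameter in Proposition 3.1 tends to zero almost surely as $\delta\downarrow0$. The proofs of parts (i) and (iii) of Theorem 3.1 now apply, with a finite subcover of $\mathcal X$ in place of the net.

Part (ii). Take $\beta=d-\frac12$. Let $Z$ be the Cantor set obtained from $[0,1]^d$ by repeatedly keeping the $2^d$ corner cubes of ratio $2^{-d/\beta}<\frac12$. Read the address of $y\in Z$ as the base-$2^d$ expansion of a number $g_0(y)$. Then $g_0(Z)=[0,1]$ and $|g_0(y)-g_0(y')|\le C\|y-y'\|^\beta$.

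Define $w$ as in the proof of Theorem 4.1, with $\mathcal B=[0,1]$. Lemma 2.2, applied with constant polynomials, extends $g_0$ and $c_0=w\circ g_0$ from $Z$ to $\mathbb R^d$. The extensions satisfy $|c_0-w\circ g_0|\le C\operatorname{dist}(\cdot,Z)^\beta$. For large $M$, the function $c=c_0+M\varrho$ therefore dominates $w\circ g_0$, with equality on $Z$.

Take $g=-g_0$. Since $w$ is $\frac12$-Lipschitz, $\Phi=w$ on $[0,1]$. The proof of Theorem 4.1 from (4.6) onward applies, with $p$ omitted. □
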